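\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DS}{\mathcal{D}}
\newcommand{\sI}{s_{\mathrm{in}}}
\newcommand{\sO}{s_{\mathrm{out}}}

\title{On the Approximability of Spectral Graph Rewiring with Attention Weights: Tight Exponents for Directed and Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rewiring methods for Graph Neural Networks (GNNs) often maximize the spectral gap of the propagation matrix. When the network also chooses its edge weights, as attention does, this matrix need not be symmetric. We determine how well the gap can be approximated over the doubly stochastic matrices supported on a given $n$-vertex graph. Measure the gap by the distance from $1$ to the rest of the spectrum. Unless $\mathsf P=\mathsf{NP}$, the best polynomial-time approximation ratio has exponent exactly $2$ on directed graphs and exactly $1$ on undirected graphs. For symmetric weights, by contrast, the problem is a semidefinite program. Both lower bounds also hold for the gap defined by the second largest eigenvalue modulus, and both survive a polynomial budget of edge edits. On directed graphs it is NP-hard even to tell whether all nontrivial eigenvalues can be made zero or one of them must lie within $n^{-2+\varepsilon}$ of $1$.
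\end{abstract}

\section{Introduction}

A message-passing layer multiplies the node features by a propagation matrix supported on the input graph. The spectral gap of this matrix describes the asymptotic speed of propagation, and it appears in the analysis of both oversmoothing and oversquashing. A designer can change it in two ways.

\textbf{Rewiring} changes the edges. Chehreghani \cite{C26} formulated it as the problem of minimizing the second eigenvalue of the normalized adjacency matrix with at most $K$ edge edits. That paper leaves approximability open, and asks what happens for directed graphs, weighted graphs and attention architectures.

\textbf{Attention} changes the weights \cite{GAT}. The weight that $u$ gives to $v$ may differ from the weight that $v$ gives to $u$, even on an undirected graph. If only the rows must sum to one, optimizing the gap is trivial: let every vertex attend to its parent in a spanning tree, at the price of losing every feature but the root's. We therefore require doubly stochastic weights, as in \cite{Sink}, so that all vertices have equal influence in the limit.

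The resulting problem is the fastest mixing Markov chain problem of Boyd, Diaconis and Xiao \cite{BDX} without the assumption of symmetry. Asymmetric weights can be polynomially better than symmetric ones \cite{DHN}. We ask how much of this advantage an efficient algorithm can obtain.

\subsection{Contributions}

For a doubly stochastic matrix with nontrivial eigenvalues $\mu_2,\dots,\mu_n$, put $\lambda=\min_i|1-\mu_i|$ and $\gamma=1-\max_i|\mu_i|$, and let $\tau$ be the mixing time. Throughout, $\varepsilon>0$ is an arbitrary constant.

\begin{enumerate}
\item \textbf{Directed Graphs:} It is NP-hard to distinguish graphs that admit $\gamma=1$ from graphs on which always $\lambda\le n^{-2+\varepsilon}$ (Theorem~\ref{thm:dir}).
\item \textbf{Undirected Graphs:} It is NP-hard to distinguish graphs that admit $\gamma\ge n^{-\varepsilon}$ from graphs on which always $\lambda\le n^{-1+\varepsilon}$ (Theorem~\ref{thm:undir}).
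\item \textbf{Matching Algorithms:} Theorems~\ref{thm:algdir} and~\ref{thm:algundir} give the last column of the following table of approximation ratios for choosing weights on a given graph.
\end{enumerate}

\begin{center}
\begin{tabular}{llll}
\toprule
Graphs & Objective & NP-hard ratio & Achievable ratio\\
\midrule
directed & $\lambda$ or $\gamma$ & $n^{2-\varepsilon}$ & $O(n^2)$\\
directed & $\tau$ & $n^{1-\varepsilon}$ & $O(n\log n)$\\
undirected & $\lambda$ & $n^{1-\varepsilon}$ & $O(n\log^{5/2}n)$\\
undirected & $\gamma$ & $n^{1-\varepsilon}$ & $O(n^2)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Work}

\textbf{Complexity of rewiring.}
We take the edit model and the questions from \cite{C26}, but use none of its theorems. Its spectral reduction has $K=0$, which for a fixed propagation matrix is a polynomial-time eigenvalue computation. With free weights, this case is already hard. For the symmetric Laplacian, edge augmentation is NP-hard \cite{MA} and has bicriteria approximations \cite{KMST}, recently with constant factors \cite{YB}.

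\textbf{Optimal weights.}
Optimal symmetric weights can be computed by semidefinite programming \cite{BDX,XB}. Xiao and Boyd \cite{XB} also formulate the asymmetric problem, allowing signed weights, and note that it is nonconvex. Related spectral design problems are NP-hard \cite{BT}, and Hamiltonicity can be expressed as an optimization over doubly stochastic matrices \cite{BEF}. These results give no approximation threshold for the gap. That asymmetry speeds up mixing at most about quadratically is well known; see \cite{CLP,LTW}. Theorem~\ref{thm:algdir} is a form of this principle.

\textbf{Eigenvalues of asymmetric matrices.}
Mehta and Schulman \cite{MS} constructed doubly stochastic matrices with $\gamma=1$ and edge expansion at most $n^{-1/2}$. A sparse cut therefore need not force a small gap, and our reductions cannot go through Cheeger's inequality. We use the random walk loop measure \cite{LL} instead. Our construction of matrices with a large gap adapts the Smith predictor \cite{Smith}, which cancels a delay in a feedback loop by running a model of it in parallel.

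\textbf{Hard path problems.}
The directed reduction starts from the two disjoint paths problem \cite{FHW}, in the form due to Bj\"orklund, Husfeldt and Khanna \cite{BHK}, who also amplify it by joining many copies. Recursive substitution, used in our undirected reduction, is a standard amplification device for longest paths \cite{KMR}.

\section{Preliminaries}

\subsection{Basic Graph Notation}

Graphs are directed unless stated otherwise, and an undirected edge stands for two opposite arcs. For $G=(V,E)$ with $n=|V|\ge2$, let $\DS(G)$ be the set of doubly stochastic matrices $P$ with $P(u,v)=0$ whenever $u\ne v$ and $(u,v)\notin E$. We write $\rho$ for the spectral radius, $\one$ for the all-ones vector, and $J=\one\one^\top/n$.

\subsection{Spectral Gaps and Mixing Time}

Let $\mu_2,\dots,\mu_n$ be the eigenvalues of $P$ on the invariant subspace $\one^\perp$. Define
\[
\lambda(P)=\min_{i\ge2}|1-\mu_i|,\qquad \gamma(P)=1-\max_{i\ge2}|\mu_i|.
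\]
For symmetric $P$, $\lambda(P)$ is the second smallest eigenvalue of the Laplacian $I-P$. In general
\[
\gamma(P)\le1-\max_{i\ge2}\operatorname{Re}\mu_i\le\lambda(P)\le2 .
\]
Our reductions bound $\gamma$ from below and $\lambda$ from above, so they apply to all three notions of gap.

The mixing time is $\tau(P)=\min\{t:\|P^t-J\|_\infty\le1/2\}$, where the norm is the largest absolute row sum. Since $(1-\gamma)^\tau\le1/2$, we have $\tau\ge1/(2\gamma)$. If $\gamma=1$, then $P-J$ is nilpotent and $\tau\le n$.

\subsection{Loop Mass}

For a nonnegative square matrix $A$ and an integer $T\ge1$, let
\[
\Lambda_T(A)=\sum_{t\ge T}\frac{\tr A^t}{t}.
\]
Here $\tr A^t$ is the total weight of the closed walks of length $t$, the weight of a walk being the product of its entries. We use three elementary facts.

\begin{itemize}
\item[(L1)] If $A_1,A_2,\dots$ are principal submatrices of $A$ on disjoint index sets, then $\Lambda_T(A)\ge\sum_i\Lambda_T(A_i)$.

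\item[(L2)] Mark some positions of each closed walk by a rule that commutes with cyclic rotation. Among walks of length $t$ with $r$ marks, those starting at a mark carry a fraction $r/t$ of the weight. Hence $\Lambda_T(A)\ge\sum_{r\ge1}p_r/r$, where $p_r$ is the weight of the closed walks of length at least $T$ that have $r$ marks and start at one. In particular, if $\tr Q^r$ is, for every $r$, the weight of all closed walks that have $r$ marks and start at one, then $\Lambda_T(A)\ge\Lambda_T(Q)$.

\item[(L3)] If a nonnegative matrix $Q$ has real spectrum and $k$ eigenvalues that are at least $1-1/(4T)$, then $\Lambda_T(Q)\ge k/8$. Indeed, there are at least $T/2$ even $t\in[T,2T]$, and each has $\tr Q^t\ge k/2$.
\end{itemize}

The next lemma replaces Cheeger's inequality in our arguments.

\begin{lemma}[Few Long Loops]\label{lem:loops}
Let $P$ be doubly stochastic of order $n$, with $\lambda=\lambda(P)\ge n^{-2}$, and let $T\ge12\log_2n/\lambda$. Every proper principal submatrix $A$ of $P$ satisfies $\rho(A)<1$ and $\Lambda_T(A)\le3+10\ln n$.
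\end{lemma}

\begin{proof}
Since $\lambda>0$, the chain is irreducible. Kemeny's identity \cite{KS} says that, from any start, the expected hitting time of a target drawn from the stationary distribution is $\sum_{i\ge2}(1-\mu_i)^{-1}$. So every expected hitting time is at most $n^2/\lambda\le n^4$. Taking a target outside the index set of $A$ gives $\|\sum_{t\ge0}A^t\|_\infty\le n^4$. Thus $\sum_t\rho(A)^t\le n^4$, and the terms of $\Lambda_T(A)$ with $t>n^5$ sum to at most $1$.

Let $a=\lceil4/\lambda\rceil$, and let $\xi$ be a sum of $\lceil\log_2n\rceil$ independent uniform variables on $\{0,\dots,a-1\}$. Then $\xi<T$. For $i\ge2$ we have $|1-\mu_i^a|/(a|1-\mu_i|)\le1/2$, so $|\mathbb E\,\mu_i^\xi|\le1/n$. It follows that $\mathbb E\tr P^{t+\xi}\le2$ for all $t\ge0$, and
\[
\sum_{T\le t\le n^5}\frac{\tr A^t}{t}\le\mathbb E\sum_{t=1}^{n^5}\frac{\tr P^{t+\xi}}{t}\le2+10\ln n.\qedhere
\]
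\end{proof}

\section{Graph Rewiring with Attention on Directed Graphs}

\subsection{Problem Formulation}

\begin{definition}[Graph Rewiring with Attention (GRA)]
Given a strongly connected graph $G=(V,E)$ and an integer $K\ge0$, choose $G'=(V,E')$ with $|E'\triangle E|\le K$ and $P\in\DS(G')$ so as to maximize $\lambda(P)$. The variants for $\gamma$ and $\tau$ maximize $\gamma(P)$ and minimize $\tau(P)$.
\end{definition}

\subsection{Module Embedding}

Both reductions use the same embedding. A \emph{module} is a graph $U$ with two distinct terminals $\sI$ and $\sO$. A \emph{local matrix} on $U$ is a nonnegative matrix $A$ supported on the arcs and the diagonal, with $\rho(A)<1$, whose row and column sums are at most $1$ and equal $1$ at every nonterminal vertex.

\begin{definition}
A module is \emph{$p$-traversable} if there is a probability distribution on $\sI$--$\sO$ paths such that the union of the paths has no directed cycle and every vertex lies on the random path with probability at least $p$. It is \emph{$(T,\delta)$-looping} if $\Lambda_T(A)\ge\delta$ for every local matrix $A$.
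\end{definition}

Given $U$ and positive integers $R$ and $1/p$, put $m=R|U|$, $\ell=8m/p$ and $n=12\ell$. The graph $G(U,R,p)$ consists of $R$ copies of $U$ and a clique on $n-m$ further vertices. There are arcs from $\sO$ of each copy to $\sI$ of the next, from every clique vertex to the first $\sI$, and from the last $\sO$ to every clique vertex. If $U$ is undirected, these connections are undirected too.

\begin{lemma}[Module Embedding]\label{lem:embed}
Let $G=G(U,R,p)$.
\begin{enumerate}
\item If $U$ is $p$-traversable, some $P\in\DS(G)$ has $\gamma(P)\ge p/4$. If moreover $p=1$, some $P\in\DS(G)$ has $\gamma(P)=1$.
\item Suppose $U$ is $(T,\delta)$-looping, $T\le n^2$, and $R\ge2K+(4+10\ln n)/\delta$. Then $\lambda(P)<12\log_2n/T$ for every $G'$ within $K$ edits of $G$ and every $P\in\DS(G')$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1:} Concatenate the random paths of the $R$ copies. Let $A(u,v)$ be the probability that the resulting path uses the arc $(u,v)$, and let $A(v,v)$ be the probability that it misses $v$. In a topological order, $A$ is triangular with diagonal at most $1-p$. Its row and column sums are $1$, except that the row of the last $\sO$ and the column of the first $\sI$ are zero.

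Put $\sigma_t=\one^\top A^t\one$. Then $\sigma_0=m$, and $\sigma_t-\sigma_{t+1}$ is a column sum of $A^t$, so it lies in $[0,1]$. The walk with transition matrix $A$ changes its vertex at most $m-1$ times. Weighting each change by $1/2$ makes every row sum at most $1-p/2$. Therefore
\begin{equation}\label{eq:sigma}
\sigma_t\le m2^{m-1}(1-p/2)^t\le4^m(1-p/2)^t .
\end{equation}
In particular $\sigma_{\ell-1}\le1$. If $p=1$, then $\sigma_t=0$ for $t\ge m$.

\emph{A model of the copies.} Choose $\ell$ clique vertices, numbered $1,\dots,\ell$, and call the other clique vertices the reservoir. Let $\theta=1-1/\ell$, and let $B$ be the $\ell\times\ell$ matrix whose only nonzero entries are $B(k+1,k)=\theta$. Put $S_k=\theta^{1-k}\sigma_{k-1}$ for $k\le\ell$, $S_{\ell+1}=0$, and $\alpha_k=S_k-S_{k+1}$. Telescoping gives
\begin{equation}\label{eq:model}
\alpha^\top B^t\one=\sigma_t\quad(0\le t<\ell),\qquad B^\ell=0.
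\end{equation}
For $k<\ell$ we have $\alpha_k=\theta^{-k}(\sigma_{k-1}-\sigma_k-\sigma_{k-1}/\ell)$. As $\theta^{1-\ell}\le e$, $\sigma_t\le\ell/8$ and $\sigma_{\ell-1}\le1$, all $\alpha_k$ lie in $[-1,3]$. Also $\sum_k\alpha_k=m$. Hence the vector $\omega$ with entry $(1+\alpha_k)/n$ at model vertex $k$, entry $1/n$ on the reservoir and entry $0$ on the copies is a probability vector.

\emph{The matrix.} Write $x=(a,b,c)$ for the parts of a vector on the copies, the model and the reservoir, and put $y=\omega^\top x$. Define the rows of $P$ on the copies and on the model by letting the corresponding parts of $Px$ be
\[
Aa+y(I-A)\one\qquad\text{and}\qquad Bb+y(I-B)\one .
\]
These rows are stochastic, and the coefficients of $y$ sum to less than $3$. So far each model column has sum at most $\theta+12/n=1$, and each reservoir column has sum at most $3/n$. The deficits of all columns add up to the size $M$ of the reservoir. Let every reservoir row be the vector of deficits divided by $M$. Only the clique and the first $\sI$ have deficits, so $P\in\DS(G)$.

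\emph{The eigenvalues.} Suppose $Px=\mu x$ and $\one^\top x=0$, where either $1-p/4<|\mu|\le1$, or $p=1$ and $\mu\ne0$. We show that $x=0$. Since $|\mu|>\rho(A)$ and $B$ is nilpotent,
\[
a=y\Bigl(\one+(1-\mu)\sum_{t\ge0}\frac{A^t\one}{\mu^{t+1}}\Bigr),\qquad
b=y\Bigl(\one+(1-\mu)\sum_{t\ge0}\frac{B^t\one}{\mu^{t+1}}\Bigr).
\]
Using $\one^\top x=0$ and then \eqref{eq:model},
\[
ny=\alpha^\top b-\one^\top a=-y(1-\mu)\sum_{t\ge\ell}\frac{\sigma_t}{\mu^{t+1}} .
\]
If $p=1$, the last sum vanishes. Otherwise \eqref{eq:sigma} bounds the modulus of the coefficient of $y$ on the right by
\[
\tfrac83\,4^m\sum_{t\ge\ell}(1-p/4)^t\le\tfrac83\,4^me^{-2m}\,\tfrac4p<n .
\]
In both cases $y=0$, so $a=0$ and $b=0$. The reservoir rows are equal and $\mu\ne0$, so $c$ is constant. Its sum is zero, whence $x=0$.

\textbf{Part 2:} Otherwise Lemma~\ref{lem:loops} applies to the restriction $A$ of $P$ to the copies. At least $R-2K$ copies meet no edited edge, and $P$ restricts to a local matrix on each of them. By (L1), $\Lambda_T(A)\ge4+10\ln n$, a contradiction.
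\end{proof}

To show that a module is looping, we study the Markov chain defined by a local matrix $A$. It is killed after finitely many steps, and only at a terminal. Let $\Pr_v$ be its law from $v$, let $\chi(u,v)$ be the probability that it ever visits $v$ from $u$, and let $g(v)=\sum_{t\ge0}A^t(v,v)$.

The vector $\iota=\one^\top(I-A)$ is nonnegative and supported on the terminals. Define the measure $\mathbf P=\sum_v\iota(v)\Pr_v$, whose total mass is at most $2$. Since $\iota\sum_tA^t=\one^\top$, the number of visits to any vertex has integral $1$ under $\mathbf P$. Consequently
\begin{equation}\label{eq:visit}
\mathbf P[\text{the walk visits }v]=1/g(v).
\end{equation}

\begin{lemma}[Returns]\label{lem:returns}
Let $A$ be a local matrix with $\Lambda_T(A)\le\eta^2/4$, where $0<\eta\le1$. Then every vertex $x$ satisfies
\[
g(x)\le2T\qquad\text{and}\qquad\sum_{v:\ \chi(x,v)\chi(v,x)\ge\eta}g(v)\le\frac{8T}{\eta}.
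\]
\end{lemma}

\begin{proof}
Let $q_v$ be the probability that the walk from $v$ is at $v$ at some time $t\ge T$. Decomposing by the last visit gives $q_v=\sum_{t\ge T}A^t(v,v)/g(v)$. Apply (L2), marking the visits to $v$. The return probability is $1-1/g(v)$, so $p_r\le(1-1/g(v))^r$. By Cauchy--Schwarz,
\[
(q_vg(v))^2=\Bigl(\sum_rp_r\Bigr)^2\le\Bigl(\sum_r\frac{p_r}r\Bigr)\Bigl(\sum_rrp_r\Bigr)\le\Lambda_T(A)\,g(v)^2 .
\]
Thus $q_v\le\eta/2$ and $\sum_{t<T}A^t(v,v)\ge g(v)/2$. This proves the first claim.

Suppose $\chi(x,v)\chi(v,x)\ge\eta$. From $x$, the probability of first reaching $v$ at a time $t\ge T$ and then reaching $x$ is at most $q_x\le\eta/2$. So $v$ is reached before time $T$ with probability at least $\eta/2$, and the expected number of visits to $v$ before time $2T$ is at least $\eta g(v)/4$. These expectations sum to at most $2T$.
\end{proof}

\subsection{Pre-processing Disjoint Paths Instances}

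Let $H$ be a directed graph on $h$ vertices with distinct vertices $a_1,b_1,a_2,b_2$. It is NP-hard to distinguish the following cases \cite{BHK}.
\begin{itemize}
\item YES: there are vertex-disjoint $a_1$--$b_1$ and $a_2$--$b_2$ paths that together contain all vertices.
\item NO: every $a_1$--$b_1$ path meets every $a_2$--$b_2$ path.
\end{itemize}

We build a module $U(H,L)$ from parts numbered $0,\dots,2L$. Parts $1,\dots,2L-1$ are copies of $H$. Part $0$ consists of $\sI$ and $\sO$, which play the roles of $b_1$ and $a_2$. Part $2L$ is one vertex $z$, which plays both $a_1$ and $b_2$. For $0\le i<2L$ add two arcs, called \emph{links}: $e_i^+$ goes from $b_1$ of part $i$ to $a_1$ of part $i+1$, and $e_i^-$ goes from $b_2$ of part $i+1$ to $a_2$ of part $i$.

\begin{lemma}[Directed Module]\label{lem:dir}
In the YES case $U(H,L)$ is $1$-traversable. In the NO case, if $L$ exceeds an absolute constant, it is $(T,1/8)$-looping for some $T=\Theta(L^2/\log^2L)$.
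\end{lemma}

\begin{proof}
In the YES case the paths and links form a Hamiltonian $\sI$--$\sO$ path. In the NO case, suppose a local matrix has $\Lambda_T(A)<1/8$, where $T\le L^2$ is fixed below.

\emph{Flows.} All row and column sums beyond part $i$ equal $1$, so $A(e_i^+)=A(e_i^-)$. Call this value $j_i$. It is the integral under $\mathbf P$ of the number of traversals of either link. By \eqref{eq:visit} and Lemma~\ref{lem:returns},
\[
1\ge j_i\ge1/g(z)\ge1/(2T).
\]
Let $r_i$ be the probability that the next link after $e_{i-1}^+$ is $e_{i-1}^-$, and let $r_i'$ be the probability that the next link after $e_i^-$ is $e_i^+$. We call these two events \emph{turns} in part $i$. We have $r_{2L}=1$, and we set $r'_0=1$ by convention. Counting traversals of $e_i^+$ gives
\begin{equation}\label{eq:balance}
j_{i-1}(1-r_i)=j_i(1-r_i')\qquad(0<i<2L).
\end{equation}

\emph{Every copy causes turns.} We claim that $\max(r_i,r_i')\ge1/3$ for $0<i<2L$. Let $\varphi(v)$ be the probability that the walk from $v$ leaves part $i$ by $e_{i-1}^-$. Suppose $r_i'<1/3$, so that $\varphi(a_2)>1/2$. There is an $a_2$--$b_2$ path in the part on which $\varphi\ge1/2$. Otherwise the walk from $a_2$ would have to hit $\{\varphi<1/2\}$ before using $e_{i-1}^-$, giving $\varphi(a_2)\le1/2$. A walk from $a_1$ that leaves by $e_i^+$ meets this path. The strong Markov property gives $r_i\ge(1-r_i)/2$, proving the claim.

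\emph{The turns form a reversible chain.} Take states $x_k$ for $1\le k\le2L$ and $y_i$ for $0\le i<2L$, representing the two kinds of turns. The index of a state is its position. For $i<k$ put
\[
Q(y_i,x_k)=r_k\prod_{i<l<k}(1-r_l),\qquad Q(x_k,y_i)=r_i'\prod_{i<l<k}(1-r_l'),
\]
and let all other entries be zero. Then $Q$ is stochastic. By \eqref{eq:balance} it is reversible for the weights $w(x_k)=j_{k-1}r_k$ and $w(y_i)=j_ir_i'$. Discard the states of weight zero, which cannot be entered. By the claim and $\sqrt{2/3}\le e^{-1/5}$, states $x,y$ whose positions differ by $d\ge1$ satisfy
\begin{equation}\label{eq:decay}
w(x)Q(x,y)=\sqrt{w(x)w(y)Q(x,y)Q(y,x)}\le\sqrt{w(x)w(y)}\,e^{-(d-1)/5}.
\end{equation}
Let $Q_0$ be the restriction of $Q$ to positions $1,\dots,2L-1$. On the closed walks inside these parts, read the links cyclically and mark the completion of each turn. Then (L2) gives $\Lambda_T(A)\ge\Lambda_T(Q_0)$.

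\emph{This chain is slow.} Put $\theta=2\ln L/L\le1/10$. Let $F$ equal $e^{-\theta|i-L|}$ at position $i$, and let $f=F-L^{-2}$, which vanishes at positions $0$ and $2L$. We use norms weighted by $w$. Position $L$ alone gives $\|F\|^2\ge1/(6T)\ge1/(6L^2)$, whereas $\|F-f\|^2\le4L^{-3}$. So $\|f\|\ge\|F\|/2$ for large $L$.

If the positions of $x$ and $y$ differ by $d$, then $(f(x)-f(y))^2\le\theta^2d^2e^{\theta d}F(x)F(y)$. Each position holds at most two states. Hence \eqref{eq:decay} and $2ab\le a^2+b^2$ yield
\begin{align*}
\langle f,(I-Q)f\rangle&=\tfrac12\sum_{x,y}w(x)Q(x,y)(f(x)-f(y))^2\\
&\le2\theta^2\|F\|^2\sum_{d\ge1}d^2e^{1/5-d/10}\le C\theta^2\|f\|^2
\end{align*}
for an absolute constant $C\ge1$. So $Q_0$, whose spectrum is real, has an eigenvalue at least $1-C\theta^2$. Take $T=\lfloor1/(4C\theta^2)\rfloor$. Then (L3) gives $\Lambda_T(Q_0)\ge1/8$, a contradiction.
\end{proof}

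\subsection{NP-Hardness on Directed Graphs}

\begin{theorem}\label{thm:dir}
For every $\varepsilon>0$ there is $\beta>0$ such that it is NP-hard to distinguish the following cases for an $n$-vertex directed graph $G$.
\begin{itemize}
\item YES: some $P\in\DS(G)$ has $\gamma(P)=1$.
\item NO: $\lambda(P)\le n^{-2+\varepsilon}$ for every $G'$ within $n^\beta$ edits of $G$ and every $P\in\DS(G')$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix an integer $k>6/\varepsilon$. We may restrict to instances with $h$ large in terms of $k$. Put $L=h^k$ and $G=G(U(H,L),h^2,1)$, so that $n=\Theta(h^{k+3})$. Apply Lemmas~\ref{lem:dir} and~\ref{lem:embed} with $K=h\ge n^{1/(k+4)}$. A YES instance gives $\gamma(P)=1$ for some $P$. A NO instance gives $\lambda(P)=O(h^{-2k}\log^3n)\le n^{-2+\varepsilon}$ for every $P$.
\end{proof}

\section{Graph Rewiring with Attention on Undirected Graphs}

Two disjoint paths can be found in polynomial time in an undirected graph, so we need a different module. The idea is that, without long loops, a long path can essentially be crossed in only one direction. We use this to make the walk color a hypergraph. A monochromatic set forces some region to be visited rarely, and recursion amplifies the loss.

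\subsection{Recursive Construction}

We reduce from Set Splitting, which is NP-complete \cite{Lov}. Given a family $\mathcal E$ of nonempty sets with union $Y$, it asks for a red/blue coloring of $Y$ in which no set is monochromatic. Let $h=|Y|+|\mathcal E|$. Fix an integer $k\ge10$, assume that $h$ is large in terms of $k$, and put $N=h^k$.

For $1\le j\le k$ we define an undirected graph $W_j$, the \emph{wire} of level $j$. It consists of a \emph{core} with two \emph{ports}, and two \emph{leads}. A lead is a path on $N^j$ new vertices, with one endpoint adjacent to the corresponding port. The far endpoints of the leads are the \emph{ends} of the wire.

The core of $W_1$ is one vertex, which serves as both ports. For $j\ge2$, the core of $W_j$ has \emph{hubs} $u_i,u_i'$ for $1\le i\le4N+2$. Its ports are $u_1,u_1'$, and $u_{4N+2}$ is adjacent to $u'_{4N+2}$. For $1\le i\le4N+1$ it has a \emph{layer} $i$ consisting of:
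\begin{itemize}
\item a copy $Y_i$ of $Y$, all of whose vertices are adjacent to $u_{i+1}$ and $u_{i+1}'$;
\item for each $x\in\{u_i,u_i'\}$ and $e\in\mathcal E$, a copy $W(x,e)$ of $W_{j-1}$, with one end adjacent to $x$ and the other adjacent to the elements of $e$ in $Y_i$.
\end{itemize}
Induction gives $|W_j|\le(20hN)^j$, so $N^k\le|W_k|\le N^{k+2}$. A wire is a module whose terminals are its ends.

\begin{lemma}[Undirected Module]\label{lem:undir}
If $\mathcal E$ can be split, then $W_k$ is $(1/N)$-traversable. Otherwise it is $(N^{k-8},N^{-12}/4)$-looping.
\end{lemma}

\begin{proof}
\textbf{Splittable case:} We show that $W_j$ is $h^{-j}$-traversable; reversing the paths gives the same in the other direction. The wire $W_1$ is a path. For $j\ge2$, follow one lead to $u_1$. In layer $i$ choose $e\in\mathcal E$ uniformly, cross $W(u_i,e)$ by its own random path, step to a uniform red element of $e$, and continue to $u_{i+1}$. After the last layer step to $u'_{4N+2}$. Return along the reverse of a path chosen in the same way from the primed hubs and blue elements, and leave by the other lead. The outward and return routes use disjoint vertex sets and move monotonically through the layers, so the union is acyclic. Every vertex is used with probability at least $\min(h^{-2},h^{-1}h^{-(j-1)})=h^{-j}$.

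\textbf{Unsplittable case:} Let $T=N^{k-8}$ and $\eta=N^{-6}$, and suppose a local matrix has $\Lambda_T(A)<\eta^2/4$. We find, for $j=k,k-1,\dots,1$, a core $C$ of level $j$ with
\begin{equation}\label{eq:ind}
\mathbf P[\text{the walk visits }C]\le2N^{j-k}.
\end{equation}
For $j=1$, equation \eqref{eq:visit} then gives a vertex with $g(v)\ge N^{k-1}/2>2T$, contradicting Lemma~\ref{lem:returns}.

For $j=k$, inequality \eqref{eq:ind} holds because $\mathbf P$ has mass at most $2$. Suppose it holds for a core $C$ of level $j\ge2$. Let $\Pr$ be the law of the walk from its first visit to $C$, under $\mathbf P$ conditioned on such a visit. This is the same Markov chain, started at a random port; it may leave and re-enter $C$. Below, wires are the level-$(j-1)$ wires in the layers of $C$, and leads are their leads. It suffices to find a wire whose core is visited with $\Pr$-probability at most $1/N$.

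\emph{Step 1: loops rarely contain a lead.} By \eqref{eq:visit} and \eqref{eq:ind}, each $v\in C$ has $g(v)\ge N^{k-j}/2$. The sum of $g$ over a lead is therefore at least $N^{k-1}/2>8T/\eta$. By Lemma~\ref{lem:returns}, for every vertex $x$, each lead contains a vertex $v$ with $\chi(x,v)\chi(v,x)<\eta$. Hence, for each lead,
\begin{equation}\label{eq:lead}
\Pr\nolimits_x[\text{the walk visits the whole lead and then is at }x]<\eta .
\end{equation}
Call the hubs of $C$ and the ends of its wires \emph{joints}. A trajectory is \emph{clean} if no segment that starts and finishes at the same joint visits a whole lead. There are at most $N^2$ joints and at most $N^2$ leads. Applying \eqref{eq:lead} at the first visit to each joint gives $\Pr[\text{not clean}]\le N^{-2}$.

\emph{Step 2: clean trajectories.} Let $Z_i$ consist of the layers numbered at least $i$ and the hubs numbered more than $i$. Its only outside neighbors are $u_i$ and $u_i'$. An \emph{$i$-trip} is a maximal stay in $Z_i$ that reaches the core of a wire in layer $i$, together with the hub visits just before and after it. Every trip visits a whole lead.

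On a clean trajectory, an $i$-trip therefore starts and finishes at different hubs. There is at most one $i$-trip, since a second would revisit the starting hub of the first. Likewise, whenever the walk enters a wire and reaches its core, it leaves by the opposite end. So an $i$-trip from $x$ to $x'$ visits exactly two cores of layer $i$. It first crosses an \emph{outward} wire $W(x,e)$ and steps to an element of $e$ in $Y_i$. Later it enters a \emph{return} wire $W(x',e')$ from an element of $e'$ in $Y_i$ and crosses it to $x'$. Any $(i+1)$-trip occurs between these two visits to $Y_i$.

\emph{Step 3: choosing a layer and its direction.} Let $\mathcal T_i$ be the event that an $i$-trip occurs. These events decrease with $i$, so we can fix $i\le4N$ with
\begin{equation}\label{eq:layer}
\Pr[\mathcal T_i\setminus\mathcal T_{i+1}]\le1/(4N).
\end{equation}
For $x\in\{u_i,u_i'\}$, let $q(x)$ be the probability that the walk from $x$ ever makes an $i$-trip from $x$ to the other hub. The strong Markov property and \eqref{eq:lead} give $q(u_i)q(u_i')\le N^2\eta=N^{-4}$. Name the two hubs $x^+,x^-$ so that $q(x^-)\le N^{-2}$. Call a trajectory \emph{good} if it is clean and its $i$-trip, if any, goes from $x^+$ to $x^-$. Then $\Pr[\text{not good}]\le2N^{-2}$.

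\emph{Step 4: the coloring.} Color $y\in Y_i$ red if the walk from $y$ makes an $(i+1)$-trip with probability at least $1/2$, and blue otherwise. Some set $e$, viewed inside $Y_i$, is monochromatic.

Suppose $e$ is blue. Let $\mathcal B$ be the event that the walk visits $e$ while no $(i+1)$-trip has yet occurred. This event implies $\mathcal T_i$. After the first such visit, with probability at least $1/2$ no $(i+1)$-trip follows. So $\Pr[\mathcal B]\le1/(2N)$ by \eqref{eq:layer}. A good trajectory that visits the core of $W(x^+,e)$ uses it as its outward wire, and hence lies in $\mathcal B$. This core is thus visited with probability at most $1/(2N)+2N^{-2}\le1/N$.

Suppose $e$ is red. Let $\mathcal B'$ be the event that the walk visits $e$ after an $(i+1)$-trip. After the first such visit, with probability at least $1/2$ another $(i+1)$-trip follows, and then the trajectory is not clean. So $\Pr[\mathcal B']\le2N^{-2}$. A good trajectory that visits the core of $W(x^-,e)$ uses it as its return wire, and hence lies in $\mathcal B'$ or in $\mathcal T_i\setminus\mathcal T_{i+1}$. This core is thus visited with probability at most $1/(4N)+4N^{-2}\le1/N$.

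In both cases \eqref{eq:ind} holds at level $j-1$.
\end{proof}

\subsection{NP-Hardness on Undirected Graphs}

\begin{theorem}\label{thm:undir}
For every $\varepsilon>0$ there is $\beta>0$ such that it is NP-hard to distinguish the following cases for a connected $n$-vertex undirected graph $G$.
\begin{itemize}
\item YES: some $P\in\DS(G)$ has $\gamma(P)\ge n^{-\varepsilon}$.
\item NO: $\lambda(P)\le n^{-1+\varepsilon}$ for every $G'$ within $n^\beta$ edits of $G$ and every $P\in\DS(G')$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix an integer $k\ge\max(10,26/\varepsilon)$ and let $G=G(W_k,N^{13},1/N)$. Then $N^k\le n\le N^{k+17}$, so the construction takes polynomial time. Apply Lemmas~\ref{lem:undir} and~\ref{lem:embed} with $K=N\ge n^{1/(k+17)}$. A splittable family gives some $P$ with $\gamma(P)\ge1/(4N)\ge n^{-2/k}$. An unsplittable family gives, for every $P$,
\[
\lambda(P)\le12N^{8-k}\log_2n\le N^{9-k}\le n^{-1+26/(k+17)}.\qedhere
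\]
\end{proof}

\section{Inapproximability and Matching Algorithms}

\subsection{Inapproximability}

\begin{corollary}\label{cor:hard}
For every $\varepsilon>0$, GRA is NP-hard to approximate within $n^{2-\varepsilon}$ on directed graphs and within $n^{1-\varepsilon}$ on undirected graphs, for both $\lambda$ and $\gamma$. On directed graphs the optimal mixing time is NP-hard to approximate within $n^{1-\varepsilon}$. This holds for every prescribed budget $0\le K\le n^\beta$, where $\beta=\beta(\varepsilon)>0$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:dir} and~\ref{thm:undir} with $\varepsilon/3$, and use $\gamma\le\lambda$. The YES graphs are strongly connected, so any other output can be rejected directly. In Theorem~\ref{thm:dir}, the YES case admits $\tau\le n$, while the NO case forces $\tau\ge n^{2-\varepsilon/3}/2$.
\end{proof}

\subsection{Approximation Algorithms}

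We now take $K=0$. The first algorithm uses the semidefinite program for the symmetrized gap, as in \cite{BDX,LTW}. We include the standard analysis to show that Corollary~\ref{cor:hard} is tight on directed graphs.

\begin{theorem}\label{thm:algdir}
Let $G$ be strongly connected, with optimal mixing time $\tau^*$. In polynomial time one can find $P\in\DS(G)$ with $\gamma(P)\ge1/(64n^2)$ and $\tau(P)=O(\min(n,\tau^*)^2\log n)$. This is an $O(n^2)$-approximation for $\lambda$ and $\gamma$, and an $O(n\log n)$-approximation for $\tau$.
\end{theorem}

\begin{proof}
Let $\kappa(P)$ be the minimum, over real unit vectors $f\perp\one$, of
\[
\langle f,(I-P)f\rangle=\tfrac12\sum_{u,v}P(u,v)(f(u)-f(v))^2 .
\]
Fix a root $o$. For every $v$, add weight $1/(4n)$ along a simple path from $v$ to $o$ and along one from $o$ to $v$. Fill in the diagonal to get $P_0\in\DS(G)$. Cauchy--Schwarz along the paths gives
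\[
\|f\|^2\le\sum_v(f(v)-f(o))^2\le8n^2\langle f,(I-P_0)f\rangle ,
\]
so $\kappa(P_0)\ge1/(8n^2)$.

Next let $\tau(P_*)=\tau^*$. The matrix $P_*^{3\tau^*}-J$ has absolute row sums at most $1/8$ and absolute column sums at most $2$. Its spectral norm is therefore at most $1/2$. For a unit vector $f\perp\one$,
\[
\tfrac12\le\|f-P_*^{3\tau^*}f\|\le3\tau^*\|f-P_*f\|\le3\tau^*\sqrt{2\langle f,(I-P_*)f\rangle},
\]
so $\kappa(P_*)\ge1/(72(\tau^*)^2)$.

By semidefinite programming, find $P_1\in\DS(G)$ maximizing $\kappa$ within a factor of $2$, and output $P=(I+P_1)/2$. On $\one^\perp$ we have $\|Pf\|^2\le(1-\kappa(P_1)/2)\|f\|^2$. Hence $\gamma(P)\ge\kappa(P_1)/4$ and $\tau(P)=O(\log n/\kappa(P_1))$.
\end{proof}

On undirected graphs we can save almost a factor of $n$ by circulating flow through the blocks, that is, the maximal $2$-connected subgraphs and the bridges.

\begin{theorem}\label{thm:algundir}
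On connected undirected graphs, $\max_{P\in\DS(G)}\lambda(P)$ has a polynomial-time $O(n\log^{5/2}n)$-approximation.
\end{theorem}

\begin{proof}
Fix a root $o$. Let $D$ be the largest number of blocks whose edges are used by a simple path starting at $o$.

\textbf{Upper bound on the optimum:} We claim that every $P\in\DS(G)$ has $\lambda(P)=O(D^{-2}\log^3n)$. We may assume $D\ge3$ and $\lambda(P)\ge n^{-2}$. There are cut vertices $x_0,\dots,x_d$, with $d=D-2$, each separating the earlier ones from the later ones. The chain watched only at these vertices is doubly stochastic and tridiagonal, hence symmetric. Let $Q_0$ be its matrix with $x_0$ deleted.

As a quadratic form, $I-Q_0$ is at most the tridiagonal matrix of order $d$ with diagonal $2$ and off-diagonal $-1$. The $i$th smallest eigenvalue of the latter is at most $(\pi i/d)^2$. Put $T=\lceil12\log_2n/\lambda(P)\rceil$, and let $A$ be $P$ with $x_0$ deleted. Marking the visits to $x_1,\dots,x_d$, we obtain from (L3), (L2) and Lemma~\ref{lem:loops}
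\[
\frac18\Bigl\lfloor\frac{d}{2\pi\sqrt T}\Bigr\rfloor\le\Lambda_T(Q_0)\le\Lambda_T(A)\le3+10\ln n .
\]
This proves the claim. Taking the geometric mean with $\lambda\le2$, the optimum is $O(D^{-1}\log^{3/2}n)$.

\textbf{Algorithm:} For a vertex $v$, let $S_v$ consist of $v$ and the vertices that it separates from $o$. Call $m_v=|S_v|$ the mass of $v$. In each block $B$, let $s_B$ be the vertex nearest to $o$, and let $t_B$ be a neighbor of it in $B$. Compute an $st$-numbering \cite{ET}: an order of $B$ from $s_B$ to $t_B$ in which every other vertex has an earlier and a later neighbor. Every increasing path then extends to an increasing $s_B$--$t_B$ path.

Repeat the following until $B\setminus\{s_B\}$ is covered. By dynamic programming, find an increasing $s_B$--$t_B$ path that maximizes the total mass $c$ of its uncovered vertices other than $s_B$. Close it with the arc $(t_B,s_B)$, and add weight $c/(2n)$ to each arc of the resulting cycle.

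A vertex $v$ receives weight at most $1/2$ from the blocks with $s_B=v$, and at most $1/2$ from the one other block that may contain it. Filling in the diagonal gives an irreducible $P\in\DS(G)$.

\textbf{Analysis:} For $v\in B\setminus\{s_B\}$, let $c(v)$ be the value of $c$ in the round that first covers $v$. The walk enters and leaves $S_v$ only at $v$, through arcs of total weight $F_v\ge c(v)/(2n)$ in each direction. The identity $\iota\sum_tA^t=\one^\top$, applied to the restriction of $P$ to $S_v$, shows that a stay in $S_v$ starting at $v$ has expected length $m_v/F_v\le2nm_v/c(v)$.

Until it reaches $s_B$, the walk moves through $B$ along an increasing path. We bound the total for any such path by the charging argument for greedy set cover. List its vertices as $v_1,\dots,v_q$ in the order in which they were covered. The greedy rule gives $c(v_i)\ge m_{v_i}+\dots+m_{v_q}$, so $\sum_im_{v_i}/c(v_i)\le1+\ln n$. Summing over at most $D$ blocks, the expected hitting time of $o$ from any vertex is at most $M=2nD(1+\ln n)$.

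Finally let $Pf=\mu f$ with $0\ne f\perp\one$. Optional stopping at $o$ gives $|f(x)-f(o)|\le|1-\mu|M\|f\|_\infty$ for all $x$. Averaging over $x$ gives the same bound for $|f(o)|$. Hence $|1-\mu|\ge1/(2M)$, and $\lambda(P)=\Omega(1/(nD\log n))$. Comparing with the upper bound completes the proof.
\end{proof}

\section{Discussion}

For a symmetric matrix, any test vector with small energy certifies a small gap, and the optimal weights solve a convex program. Without symmetry, one part of a graph can cancel the slow modes of another, as in the first part of Lemma~\ref{lem:embed}. Closed walks have nonnegative weight, so their contribution to a trace cannot be cancelled. This is why Lemma~\ref{lem:loops} can serve both the hardness proofs and the analysis of the undirected algorithm.

The results have limits. For $\gamma$ on undirected graphs, we place the approximation exponent between $1$ and $2$ without determining it. Our undirected reduction gives no hardness for the mixing time. The matching algorithms are stated for $K=0$. The hard instances contain a large clique, so we obtain no threshold for bounded degree. Finally, our weights are arbitrary, nonnegative and shared by all layers; signed or layer-dependent weights define different problems.

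\section{Conclusion}

Asymmetric doubly stochastic weights turn spectral gap maximization from a semidefinite program into a problem whose optimal approximation exponent is $2$ on directed graphs and $1$ on undirected graphs, unless $\mathsf P=\mathsf{NP}$. In the directed case, no efficient algorithm can guarantee polynomially more than the gap available on every strongly connected graph, even when weights exist that average exactly in finitely many steps.

\end{document}
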